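# A Short Proof of the Error Bounds for Incremental Feature Spaces Learning with Label Scarcity

Claude

*Autonomous unpublished manuscript*

Gu, Qian and Hou state four expected error bounds for FLLS, FLLS-I and FLLS-II, three algorithms that learn from a growing feature space while querying only some labels. Their analysis, like the earlier one for a fixed feature space, rests on a lemma designed for selective sampling and proved by cases. We show that no such lemma is needed. On an error, the query probability is at least the reciprocal of the hinge loss. This fact and the basic supervised passive-aggressive inequality, which we reprove, give the separable bound in one line. The other bounds take a few lines each, and two of the four improve by a factor $(\rho+1)^2/(4\rho)$, where $\rho\ge1$ is the sampling parameter. Two corrections to the original statements are necessary. All four bounds can fail when the sparsification step is active, and the second fails for every $\rho>1$ even without that step. We give counterexamples and corrected bounds for both.

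CCS Concepts: • **Theory of computation** → **Online learning theory**; **Active learning**.

Additional Key Words and Phrases: selective sampling, passive-aggressive algorithms, mistake bounds

## 1 INTRODUCTION

A monitoring system gains features as sensors are added, while each label still costs an expert's time. For such streams, Gu, Qian and Hou [1] proposed FLLS and two soft-margin variants. These algorithms request a label with probability $\rho/(\rho+|q_t|)$, where $q_t$ is the current score. On receiving it, they make a passive-aggressive update and then sparsify the weights. The main theoretical result of [1] is the family of error bounds in Table 1.

Table 1. Bounds on the expected number of errors, with sparsification inactive. Here $\kappa=(\rho+1)^2/(4\rho)\ge1$, $R$ bounds the instance norms, and $C$ is the penalty parameter. The sums of the hinge losses and squared hinge losses of the comparator $\mathbf u$ are $L$ and $Q$.

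| Theorem | Setting | Stated in [1] | Proved here |
|---|---|---|---|
| 1 | FLLS, $L=0$ | $\kappa R^2\Vert\mathbf u\Vert^2$ | $R^2\Vert\mathbf u\Vert^2$ |
| 2 | FLLS, unit instances | $\kappa\Vert\mathbf u\Vert^2+(1+\frac1\rho)L$ | $\Vert\mathbf u\Vert^2+2\rho L$ |
| 3 | FLLS-I | $\max\{\frac1C,R^2\}\big(\kappa\Vert\mathbf u\Vert^2+(1+\frac1\rho)CL\big)$ | the same |
| 4 | FLLS-II | $\kappa(R^2+\frac1{2C})(\Vert\mathbf u\Vert^2+2CQ)$ | $(R^2+\frac1{2C})(\Vert\mathbf u\Vert^2+2CQ)$ |

The difficulty is that an error counts even when its label is never seen. The existing proofs [1, 2] build the sampling rule into the potential argument. They rescale the comparator and treat unqueried rounds, passive rounds, correct rounds with small margin, and errors separately. They then rearrange the resulting inequality for each algorithm. We keep the geometry and the sampling apart, which removes this case analysis.

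The contributions are the following.

1. We derive the four bounds in the last column from one deterministic inequality that mentions neither $\rho$ nor errors. Only Theorem 3 needs a rescaled comparator, and Theorem 4 is a special case of Theorem 1.
2. We remove the factor $\kappa$ from Theorems 1 and 4. The resulting separable bound is attained for every $\rho\ge1$.
3. We show that the parts of the original statements that we do not prove are false. Sparsification can cause linearly many errors on separable data. The original Theorem 2 agrees with ours at $\rho=1$ and fails for every $\rho>1$.

Section 2 reviews earlier work, and Section 3 sets up the argument. Section 4 contains the proofs, Section 5 gives the examples, and Section 6 concludes.

## 2 RELATED WORK

The algorithms combine two lines of research, which we discuss in turn.

### 2.1 Online Learning from Dynamic Feature Space

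Zhang et al. [3] adapted the passive-aggressive algorithms of Crammer et al. [4] to growing feature spaces, and [1] follows their design. We borrow two ideas from the supervised theory. Our Lemma 1 is the basic inequality of [4], with the comparator's slack allowed to be negative. The proof of Theorem 4 gives each instance a feature of its own. Freund and Schapire [5] used this device for the Perceptron, and its connection with the PA-II update is noted in [4].

### 2.2 Online Learning with Label Scarcity

The query rule comes from the selective-sampling Perceptron of Cesa-Bianchi, Gentile and Zaniboni [6], whose analysis uses a rescaled comparator. The closest work to [1], and to this paper, is that of Lu, Zhao and Hoi [2]. They combined this rule with passive-aggressive updates and obtained the fixed-dimension forms of the original Theorems 1, 3 and 4. The scaling in our proof of Theorem 3 is the one used in [1, 2].

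Raj and Bach [7] analyze the same query rule with constant-step gradient descent on the squared hinge loss, and Haimovich et al. [8] generalize their conditions. These analyses also bound products of the query probability with the loss or a margin gap. In particular, the upper estimate that we use in Theorem 2 appears in [7]. Their separable results concern a different update and require a comparator with margin strictly greater than one.

The tools are therefore known. What we add is the direct reduction to the supervised inequality, the sharper bounds that result, and the counterexamples. No proof below relies on a cited result.

## 3 OUR PROPOSED APPROACH

### 3.1 Notations

Fix a sequence $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ with $\mathbf x_t\in\mathbb R^{d_t}$, $d_1\le\dots\le d_T$ and $y_t\in\{-1,+1\}$. A new feature enters with weight zero, so padding with zeros changes no score, norm or update. We therefore work in $\mathbb R^{d_T}$.

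Write $\mathbf z_t=y_t\mathbf x_t$. For the classifier $\mathbf w_t$ and a comparator $\mathbf u\in\mathbb R^{d_T}$, let

$$q_t=\mathbf w_t\cdot\mathbf x_t,\qquad \ell_t=\max\{0,1-\mathbf w_t\cdot\mathbf z_t\},\qquad \ell_t^*=\max\{0,1-\mathbf u\cdot\mathbf z_t\}.$$

Sums run over $t=1,\dots,T$, and we put $L=\sum\ell_t^*$ and $Q=\sum(\ell_t^*)^2$. The prediction is $\operatorname{sign}(q_t)$, with any fixed value for $\operatorname{sign}(0)$. Let $F_t=1$ if it differs from $y_t$, and $F_t=0$ otherwise.

### 3.2 The Algorithms

Let $\rho\ge1$, $C>0$ and $\mathbf w_1=\mathbf 0$. At round $t$ the learner draws a query indicator $\delta_t\in\{0,1\}$ that equals $1$ with probability $p_t=\rho/(\rho+|q_t|)$. It then sets

$$\mathbf w_{t+1}=\mathbf w_t+\delta_t\tau_t\mathbf z_t,\qquad
\tau_t=\begin{cases}\ell_t/\|\mathbf x_t\|^2&\text{(FLLS)},\\ \min\{C,\ell_t/\|\mathbf x_t\|^2\}&\text{(FLLS-I)},\\ \ell_t/(\|\mathbf x_t\|^2+\frac1{2C})&\text{(FLLS-II)}.\end{cases}\tag{1}$$

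For FLLS-I, take $\tau_t=C$ if $\mathbf x_t=\mathbf 0$. For FLLS, the hypotheses below exclude zero instances. All three rules satisfy $\tau_t\|\mathbf z_t\|^2\le\ell_t$.

On an error we have $\ell_t=1+|q_t|$. Since $\rho\ge1$, this gives the observation on which our approach rests:

$$F_t=1\quad\Longrightarrow\quad \ell_t\ge1\quad\text{and}\quad p_t=\frac{\rho}{\rho-1+\ell_t}\ge\frac1{\ell_t}.\tag{2}$$

The quantities $p_t,\ell_t,\tau_t,F_t$ are determined by $\delta_1,\dots,\delta_{t-1}$. Hence, inside an expectation, a factor $\delta_t$ multiplying any function of them may be replaced by $p_t$.

### 3.3 The Sparsity Strategy

Rule (1) is the algorithm derived in Section 3.2 of [1]. After each query, Algorithm 1 of [1] also scales the weights into the ball $\|\mathbf w\|_1\le\lambda$ and keeps at most $\max\{1,\lfloor Bd_t\rfloor\}$ nonzero coordinates. Here $\lambda>0$ and $B\in(0,1]$ are parameters.

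Theorems 1–4 concern rule (1), that is, the case in which these two operations change nothing. The remark at the end of Section 4 gives the extra term for the general case, and Section 5.2 shows that this term cannot be omitted.

## 4 THEORETICAL ANALYSIS

We prove one lemma and then the four theorems, numbered as in [1].

**Lemma 1.** *For every $\mathbf v\in\mathbb R^{d_T}$ and every outcome of the queries,*

$$\sum\delta_t\tau_t\ell_t\le\|\mathbf v\|^2+2\sum\delta_t\tau_t(1-\mathbf v\cdot\mathbf z_t).\tag{3}$$

*Proof.* If $\delta_t\tau_t>0$, then $\mathbf w_t\cdot\mathbf z_t=1-\ell_t$. Together with $\tau_t\|\mathbf z_t\|^2\le\ell_t$, this gives, in every round,

$$\begin{aligned}\|\mathbf w_t-\mathbf v\|^2-\|\mathbf w_{t+1}-\mathbf v\|^2
&=\delta_t\tau_t\big(2\mathbf v\cdot\mathbf z_t-2\mathbf w_t\cdot\mathbf z_t-\tau_t\|\mathbf z_t\|^2\big)\\
&\ge\delta_t\tau_t\big(\ell_t-2(1-\mathbf v\cdot\mathbf z_t)\big).\end{aligned}$$

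The left sides sum to at most $\|\mathbf v\|^2$. □

We begin with separable streams.

**Theorem 1.** *Suppose that $\|\mathbf x_t\|\le R$ and $\ell_t^*=0$ for all $t$. For every $\rho\ge1$, FLLS satisfies*

$$\mathbb E\sum F_t\le\mathbb E\sum F_t\ell_t\le R^2\|\mathbf u\|^2.$$

*Proof.* By (2), the inequality $\ell_t\le R^2\tau_t$, and Lemma 1 with $\mathbf v=\mathbf u$,

$$\mathbb E\sum F_t\le\mathbb E\sum F_t\ell_t\le\mathbb E\sum p_t\ell_t^2=\mathbb E\sum\delta_t\ell_t^2\le R^2\,\mathbb E\sum\delta_t\tau_t\ell_t\le R^2\|\mathbf u\|^2.\qquad\square$$

Thus an error with loss $\ell$ is queried with probability at least $1/\ell$, and a query reduces the squared distance to $\mathbf u$ by at least $\ell^2/R^2$. For normalized instances the same chain works without separability.

**Theorem 2.** *Suppose that $\|\mathbf x_t\|=1$ for all $t$. For every $\mathbf u$ and every $\rho\ge1$, FLLS satisfies*

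$$\mathbb E\sum F_t\le\|\mathbf u\|^2+2\rho L.$$

*Proof.* Here $\tau_t=\ell_t$, and $p_t\ell_t\le\rho(1+|q_t|)/(\rho+|q_t|)\le\rho$. By (2) and the expectation of (3) with $\mathbf v=\mathbf u$,

$$\mathbb E\sum F_t\le\mathbb E\sum p_t\ell_t^2\le\|\mathbf u\|^2+2\,\mathbb E\sum p_t\ell_t\ell_t^*\le\|\mathbf u\|^2+2\rho L.\qquad\square$$

We turn to the soft-margin variants. For FLLS-I we use the equality in (2).

**Theorem 3.** *Suppose that $\|\mathbf x_t\|\le R$ for all $t$. For every $\mathbf u$ and every $\rho\ge1$, FLLS-I satisfies*

$$\mathbb E\sum F_t\le\frac1\rho\max\Big\{\frac1C,R^2\Big\}\Big[\Big(\frac{\rho+1}2\Big)^2\|\mathbf u\|^2+(\rho+1)CL\Big].$$

*Proof.* Take $\mathbf v=\frac{\rho+1}2\mathbf u$, so that $2(1-\mathbf v\cdot\mathbf z_t)\le1-\rho+(\rho+1)\ell_t^*$. Since $\tau_t\le C$, Lemma 1 gives

$$\sum\delta_t\tau_t(\rho-1+\ell_t)\le\|\mathbf v\|^2+(\rho+1)CL.$$

Every term on the left is nonnegative, so by (2) the left side has expectation at least $\rho\,\mathbb E\sum F_t\tau_t$. Finally, $\tau_t\ge\min\{C,1/R^2\}$ whenever $F_t=1$. □

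FLLS-II needs no new estimate, because it is FLLS on a stream with one more new feature in each round.

**Theorem 4.** *Suppose that $\|\mathbf x_t\|\le R$ for all $t$. For every $\mathbf u$ and every $\rho\ge1$, FLLS-II satisfies*

$$\mathbb E\sum F_t\le\Big(R^2+\frac1{2C}\Big)\big(\|\mathbf u\|^2+2CQ\big).$$

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_T$ be the standard basis of $\mathbb R^T$, and put

$$\tilde{\mathbf x}_t=\big(\mathbf x_t,\ \mathbf e_t/\sqrt{2C}\big),\qquad\tilde{\mathbf u}=\Big(\mathbf u,\ \sqrt{2C}\sum y_t\ell_t^*\mathbf e_t\Big).$$

Run FLLS on $(\tilde{\mathbf x}_t,y_t)$. The feature $\mathbf e_t$ has weight zero at the start of round $t$, and $\|\tilde{\mathbf x}_t\|^2=\|\mathbf x_t\|^2+\frac1{2C}$. By induction, given the same query outcomes, this run has the same scores, query probabilities and step sizes as FLLS-II on $(\mathbf x_t,y_t)$. Moreover, $y_t\tilde{\mathbf u}\cdot\tilde{\mathbf x}_t=\mathbf u\cdot\mathbf z_t+\ell_t^*\ge1$ and $\|\tilde{\mathbf u}\|^2=\|\mathbf u\|^2+2CQ$. Apply Theorem 1. □

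**Remark (sparsification).** Suppose that $\bar{\mathbf w}_{t+1}=\mathbf w_t+\delta_t\tau_t\mathbf z_t$ is sparsified to give $\mathbf w_{t+1}$, and define

$$D(\mathbf v)=\sum\big(\|\mathbf w_{t+1}-\mathbf v\|^2-\|\bar{\mathbf w}_{t+1}-\mathbf v\|^2\big).$$

The telescoping sum in Lemma 1 is then at most $\|\mathbf v\|^2+D(\mathbf v)$, and nothing else changes. Theorems 1, 2 and 4 therefore hold with $\|\mathbf u\|^2+\mathbb E D(\mathbf u)$ in place of $\|\mathbf u\|^2$. For Theorem 4, sparsify only the original coordinates of the extended run. Theorem 3 holds with $\mathbb E D(\frac{\rho+1}2\mathbf u)$ added inside the bracket.

The proof of Lemma 1 in [1] asserts, in its Sub-case 2.2, that sparsification never increases the distance to a positive multiple of $\mathbf u$. Wherever that assertion holds, the extra terms are nonpositive and our bounds apply unchanged. It is false in general.

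## 5 EXAMPLES

These examples show the limits of the bounds and play no part in their proofs. In each one we specify the vectors $\mathbf z_t$, fix a label $y\ne\operatorname{sign}(0)$, and set $y_t=y$ and $\mathbf x_t=y\mathbf z_t$. Round $t$ is then an error exactly when its margin $\mathbf w_t\cdot\mathbf z_t$ is at most zero.

### 5.1 Sharpness of the Separable Bound

Let the $\mathbf z_t$ be orthonormal, and let $\mathbf u=\sum\mathbf z_t$. Then $R=1$, $L=0$ and every margin is zero. FLLS makes $T=R^2\|\mathbf u\|^2$ errors, so Theorem 1 is attained for every $\rho\ge1$.

### 5.2 Analysis of Sparsity Strategy

**Proposition 1.** *Let $B=1/2$, the default value in [1], and let $\lambda,C,\rho$ be arbitrary. For each of the three sparsified algorithms and every $T$, there is a sequence of unit instances in $\mathbb R^2$ on which $\mathbb E\sum F_t\ge T/2$, although $L=0$ for a comparator with $\|\mathbf u\|^2=10$.*

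*Proof.* Let $\mathbf a=(2,-1)/\sqrt5$, $\mathbf b=(-1,2)/\sqrt5$ and $\mathbf u=(\sqrt5,\sqrt5)$. Then $\mathbf u\cdot\mathbf a=\mathbf u\cdot\mathbf b=1$. Each $\mathbf w_t$ has at most one nonzero coordinate, so $(\mathbf w_t\cdot\mathbf a)(\mathbf w_t\cdot\mathbf b)\le0$.

If the $\mathbf z_t$ are drawn independently and uniformly from $\{\mathbf a,\mathbf b\}$, each round is an error with probability at least $1/2$. Some fixed sequence therefore has $\mathbb E\sum F_t\ge T/2$. □

On these sequences all four bounds of [1] are independent of $T$. They therefore all fail for the sparsified algorithms when $T$ is large.

### 5.3 Parameter Analysis

**Proposition 2.** *For every $\rho>1$, there are a sequence of unit instances and a comparator $\mathbf u$ for which FLLS, without sparsification, satisfies*

$$\mathbb E\sum F_t>\kappa\|\mathbf u\|^2+(1+1/\rho)L.$$

*Proof.* Put $\theta=(\rho+1)/2>1$. For positive integers $n$ and $k$, take the following vectors in a coordinate plane:

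$$\mathbf h_1=k(1,n^2),\qquad\mathbf h_2=k(-1,0),\qquad\mathbf h_3=k(n^3,1),\qquad\mathbf h=\mathbf h_1+\mathbf h_2+\mathbf h_3.$$

Let $N_i=\|\mathbf h_i\|^2$. The ratios $\mathbf h\cdot\mathbf h_i/N_i$ for $i=1,2,3$ are

$$\frac{n^4+n^3+n^2}{n^4+1},\qquad-n^3,\qquad\frac{n^6+n^2+1}{n^6+1}.$$

Fix $n\ge2$ so large that all three are at most $\theta$ and $1+1/n<2\rho/(\rho+1)$. We will let $k\to\infty$.

*The stream.* There are three consecutive blocks. For block $i$, take the span of $\mathbf h_i$ and $N_i-1$ new coordinates, and present an orthonormal basis of this space whose sum is $\mathbf h_i$. Such a basis exists because the sum of any orthonormal basis has length $\sqrt{N_i}$, so an orthogonal map carries that sum to $\mathbf h_i$. The stream has length $T=N_1+N_2+N_3=k^2(n^6+n^4+3)$.

Each member $\mathbf z$ of block $i$ satisfies $\mathbf z\cdot\mathbf h_i=1$. It is therefore $\mathbf h_i/N_i$ plus a vector in the new coordinates. Updates on the other members of its block are orthogonal to it. Its margin is thus $\mathbf w\cdot\mathbf h_i/N_i$, where $\mathbf w$ is the classifier at the start of the block.

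*The errors.* In block 1 all margins are $0$. Every round is an error and is queried, and the block ends with $\mathbf w=\mathbf h_1$.

In block 2 all margins are $-1$. Every round is an error, the step size is $2$, and the number $S$ of queries is binomial with parameters $k^2$ and $\rho/(\rho+1)$.

At the start of block 3,

$$\mathbf w\cdot\mathbf h_3=\Big(\mathbf h_1+\frac{2S}{k^2}\mathbf h_2\Big)\cdot\mathbf h_3=k^2n^3\Big(1+\frac1n-\frac{2S}{k^2}\Big).$$

By the law of large numbers, this is negative with probability tending to one. In that event all $T$ rounds are errors. Hence $\frac1T\mathbb E\sum F_t\to1$.

*The claimed bound.* Take $\mathbf u=\mathbf h/\theta$. Our choice of $n$ gives $\mathbf u\cdot\mathbf z_t\le1$ for all $t$, so $L=T-\|\mathbf h\|^2/\theta$. Using $\kappa=\theta^2/\rho$ and $\|\mathbf h\|^2=T+2k^2(n^2-1)$, we obtain

$$\kappa\|\mathbf u\|^2+\Big(1+\frac1\rho\Big)L=\frac{(\rho+1)T-\|\mathbf h\|^2}{\rho}=T\Big(1-\frac{2(n^2-1)}{\rho(n^6+n^4+3)}\Big).$$

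The last factor is less than one and does not depend on $k$. The claim follows for large $k$. □

The gap in the proof of Theorem 2 of [1] lies between its inequalities (33) and (34), where a sum over $t$ is divided by the round-dependent quantity $\ell_t$.

## 6 CONCLUSION

The error bounds for FLLS and its variants follow from the supervised passive-aggressive inequality and the relation (2) between query probability and loss. For the update (1), this proves Theorems 1, 3 and 4 of [1] for all $\rho\ge1$ and improves the first and last of them. It also proves the original Theorem 2 at $\rho=1$, the only value at which it holds. Sparsification requires an extra term. Finding natural conditions on the stream that keep this term small is a question for further work.

## REFERENCES

[1] Shilin Gu, Yuhua Qian, and Chenping Hou. Incremental feature spaces learning with label scarcity. *ACM Transactions on Knowledge Discovery from Data*, 2022. doi:10.1145/3516368. Statements and numbering are taken from the authors' manuscript dated February 2021.

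[2] Jing Lu, Peilin Zhao, and Steven C. H. Hoi. Online passive-aggressive active learning. *Machine Learning*, 103(2):141–183, 2016. Conference version in ACML 2014, PMLR 39:266–282.

[3] Qin Zhang, Peng Zhang, Guodong Long, Wei Ding, Chengqi Zhang, and Xindong Wu. Online learning from trapezoidal data streams. *IEEE Transactions on Knowledge and Data Engineering*, 28(10):2709–2723, 2016.

[4] Koby Crammer, Ofer Dekel, Joseph Keshet, Shai Shalev-Shwartz, and Yoram Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

[5] Yoav Freund and Robert E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3):277–296, 1999.

[6] Nicolò Cesa-Bianchi, Claudio Gentile, and Luca Zaniboni. Worst-case analysis of selective sampling for linear classification. *Journal of Machine Learning Research*, 7:1205–1230, 2006.

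[7] Anant Raj and Francis Bach. Convergence of uncertainty sampling for active learning. arXiv:2110.15784, 2021.

[8] Daniel Haimovich, Dima Karamshuk, Fridolin Linder, Niek Tax, and Milan Vojnović. On the convergence of loss and uncertainty-based active learning algorithms. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2312.13927.
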